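# Finite-Alphabet Multi-Input Watermarks That Are Persistently Exciting in Every Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor attacks on an unknown linear system can be identified from data containing an attack-free interval, if the input is persistently exciting on that interval. Because the location of the interval and the system order are unknown, Shinohara, Johansson, and Sandberg inject a fresh Gaussian sample at every step. We ask whether a fixed signal with finitely many levels can provide the same excitation.

For every number $m\ge2$ of inputs, we prove that there is a sequence with $O(m^2)$ integer levels in which any $(m+1)q-1$ consecutive samples are persistently exciting of order $q$, for every $q$. No shorter window can be. The smallest singular values of the corresponding Hankel matrices are bounded below by an inverse polynomial in $q$, uniformly in time.

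As an application, consider a noise-free controllable plant of order less than $q$ under linear time-invariant feedback. Given a sufficiently long attack-free interval, this watermark with a generic gain exposes every sensor attacked after the first $q-1$ samples, even if the attacker knows the watermark in advance.

## I. Introduction

Data-driven methods can monitor a control system without a model, but the data themselves may be corrupted. Without further assumptions, attacks on such data cannot be certifiably detected [2].

The paper [1] assumes that the record contains an attack-free interval at an unknown location, and detects and identifies attacks on any number of sensors. This setting makes an unusual demand on the input. Any window may be the clean one, and the system order is unknown, so the input should be persistently exciting [3] *in every window and at every order*. An i.i.d. Gaussian watermark, as in [4], achieves this almost surely [1, Lemma 1]. The authors note that an explicit design would otherwise be needed [1, Remark 2].

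A digital actuator has finitely many levels. Can a signal with finitely many levels meet this demand?

The usual signals cannot. An i.i.d. sequence over a finite alphabet almost surely contains arbitrarily long constant stretches. A periodic sequence fails once the order exceeds its period. The impulse inputs of [5] and the online experiments of [6] have minimal length, but they are designed for one prescribed window.

For a single input, the question concerns shifted Hankel determinants, which have been studied in number theory. The papers [7]–[9] construct sequences over finite fields in which these determinants vanish only in blocks of bounded size. The closest result is [10], which gives a scalar sequence with eight integer values and no vanishing shifted Hankel determinant. These results do not cover several inputs, since channels that are individually exciting need not be jointly exciting. To our knowledge, no multi-input example was known.

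This paper makes three contributions.

1. For every $m\ge2$, we obtain a watermark with $O(m^2)$ integer levels whose square block Hankel matrices are all nonsingular.
2. We bound their smallest singular values below by an inverse polynomial in the order, uniformly in time. For an i.i.d. Gaussian watermark, the infimum over time is almost surely zero at every order.
3. For noise-free plants under linear time-invariant feedback, we derive a deterministic identification guarantee. In open loop or under static feedback, it needs the same attack-free length as [1, Theorem 1].

Our sequence is a Toeplitz sequence in the sense of [12]. Splitting a Hankel matrix by residue classes and bordering it with ones are ideas used in [11].

Section II states the problems, Section III constructs the watermark, and Section IV applies it. Section V concludes.

*Notations.* We write $\mathbb Z_b$ for the integers modulo $b$, $\mathbf 1$ for an all-ones vector, and $\|\cdot\|$ for the maximum norm. As in [1], $\mathscr H_q(v^{[i,j]})$ is the Hankel matrix with $q$ block rows built from $v(i),\dots,v(j)$. The segment is *persistently exciting of order $q$* if this matrix has full row rank.

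## II. Problem Formulation

### A. System Model and Input Design

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+a(k),$$
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k),a(k)\in\mathbb R^p$.

**Assumption 1.** The pair $(A,B)$ is controllable. The operator knows the input and output on $[0,N-1]$ and an integer $q\ge n+1$, but not the system matrices.

**Assumption 2.** The input is $u(k)=u_c(k)+r(k)+\varphi w(k)$. Here $u_c$ is the output of a proper linear time-invariant controller of order $n_c\ge0$ driven by $y$, $r$ is a fixed reference, $w$ is the watermark, and $\varphi$ is a scalar gain.

**Assumption 3.** The attack $a$ vanishes on an unknown interval $\mathcal K_0\subseteq[0,N-1]$ of length $\tau$. Elsewhere it is arbitrary, and it may depend on the entire watermark.

### B. Excitation in Every Window

**Definition 1.** A sequence $v(0),v(1),\ldots$ in $\mathbb R^m$ is *perfectly exciting* if the $mq\times mq$ matrix $\mathscr H_q(v^{[k,k+(m+1)q-2]})$ is nonsingular for all $k\ge0$ and $q\ge1$.

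A shorter window gives fewer columns than rows, so this is the strongest possible rank property.

**Problem 1.** Find a perfectly exciting watermark with finitely many integer levels.

**Problem 2.** Use it to detect and identify sensor attacks under Assumptions 1–3.

## III. Watermark Design with a Finite Alphabet

### A. Construction

Fix $m\ge2$ and a prime $b\ge2m+3$. A *table* $f$ assigns a number to each residue modulo $b^2$ that is not divisible by $b$. Define a scalar sequence on the positive integers by
$$\omega(b^\nu t)=(-1)^\nu f(t),\qquad \nu\ge0,\quad b\nmid t,\tag{1}$$
and distribute it over the input channels:
$$w(k)=\begin{bmatrix}\omega(mk+1)&\cdots&\omega(mk+m)\end{bmatrix}^\top.\tag{2}$$
There are at most $2b(b-1)$ levels. By Bertrand's postulate, we may take $b<4(m+1)$.

**Theorem 1.** *For every $m\ge2$ and every prime $b\ge2m+3$, there are an integer table $f$ and constants $\mu_1,\mu_2>0$ such that*
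$$\sigma_{\min}\Big(\mathscr H_q\big(w^{[k,k+(m+1)q-2]}\big)\Big)\ge\mu_1q^{-\mu_2}\qquad\text{for all }k\ge0,\ q\ge1.$$
*In particular, $w$ is perfectly exciting.*

For example, with two inputs, 84 levels make every $3q-1$ consecutive samples persistently exciting of order $q$.

We will find a rational table of the form
$$f(t)=1+\varepsilon c(t)+\delta g(t),\qquad 0<\delta\ll\varepsilon\ll1,\tag{3}$$
where $c(t)$ depends only on $t$ modulo $b$, and then clear denominators. The first two terms support an induction on the matrix size. The last term separates rows or columns that could otherwise coincide in small matrices.

### B. Preliminaries

*Regular matrices.* Let $W$ be $n_1\times n_2$, with $|n_1-n_2|\le1$ and $(n_1,n_2)\ne(0,0)$. Its *shape* is tall, square, or wide. For $\xi\in\mathbb R^{n_2}$ and $\gamma\in\mathbb R$, define the *boundary data* $\ell(\xi,\gamma)$ to be empty, $\mathbf 1^\top\xi$, or $(\mathbf 1^\top\xi,\gamma)$, respectively.

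Call $W$ *regular* if $(\xi,\gamma)\mapsto(W\xi-\gamma\mathbf 1,\ell(\xi,\gamma))$ is bijective. Equivalently, the appropriate one of the bordered matrices
$$\begin{bmatrix}W&\mathbf 1\end{bmatrix},\qquad\begin{bmatrix}W&\mathbf 1\\\mathbf 1^\top&0\end{bmatrix},\qquad\begin{bmatrix}W\\\mathbf 1^\top\end{bmatrix}$$
is nonsingular. For regular square $W$, let $\kappa(W)$ be the value of $\gamma$ in the unique solution of $W\xi=\gamma\mathbf 1$, $\mathbf 1^\top\xi=1$. Transposition preserves regularity and $\kappa$. The induction keeps $\kappa$ in
$$I=[-4/5,\ 1/5].$$

*Sections.* A *section* is a matrix $W=[\omega(\alpha+\beta)-1]$ with rows and columns indexed by
$$\alpha\in\{t_0,\dots,t_0+n_1-1\},\qquad\beta\in\{0,m,\dots,(n_2-1)m\},$$
where $t_0\ge1$ and $|n_1-n_2|\le1$. We call $\alpha+\beta$ the *position* of an entry.

For $\rho\in\mathbb Z_b$, *class* $\rho$ consists of the rows with $\alpha\equiv\rho$ and the columns with $\beta\equiv-\rho$. Since $b\nmid m$, the numbers of rows and columns in a class differ by at most one. By (1) and (3):

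- Block $(\rho,\rho)$ equals $-W_\rho-2\cdot\mathbf 1\mathbf 1^\top$, where $W_\rho$ is the section obtained by dividing the positions by $b$. We call $W_\rho$ a *child*, and ignore $0\times0$ children.
- Block $(\rho,\rho')$ with $\rho\ne\rho'$ has entries $\varepsilon c(\rho-\rho')+\delta g(\alpha+\beta)$.

The same description holds for $W^\top$, with $\alpha$ and $\beta$ interchanged.

Let $\xi_\rho$ be the part of $\xi$ in class $\rho$. Put $s_\rho=\mathbf 1^\top\xi_\rho$ and $S\xi=(s_\rho)_\rho$. Consider
$$W\xi=\gamma\mathbf 1+\eta+e,\tag{4}$$
where $\eta$ has a constant value $\eta_\rho$ on the rows of each class and $e$ is arbitrary. Class by class, (4) reads
$$W_\rho\xi_\rho=\gamma_\rho\mathbf 1+\delta\pi_\rho-e_\rho,\qquad
\gamma_\rho=-2s_\rho+\varepsilon\sum_{\rho'\ne\rho}c(\rho-\rho')s_{\rho'}-\gamma-\eta_\rho,\tag{5}$$
where $\pi_\rho$ collects the terms in $g$ from the off-diagonal blocks. As $g$ has period $b^2$, the vector $\pi_\rho$ is constant on the rows of each class of $W_\rho$, and
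$$\|\pi_\rho\|\le b^2\|g\|\max_{\rho'}\|S\xi_{\rho'}\|.\tag{6}$$
Here $S\xi_{\rho'}$ denotes the class sums within the child $W_{\rho'}$.

*The reduced matrix.* Suppose $\delta=0$, $\eta=e=0$, and all children are regular. In (5), a tall child forces $\xi_\rho=0$ and $\gamma_\rho=0$. A square child forces $\gamma_\rho=\kappa(W_\rho)s_\rho$. A wide child imposes no condition on $(s_\rho,\gamma_\rho)$. In each case, an admissible pair $(s_\rho,\gamma_\rho)$ comes from exactly one $\xi_\rho$.

Solutions of (4) therefore correspond bijectively to solutions of $Ms=\gamma\mathbf 1$, with $\mathbf 1^\top s=\mathbf 1^\top\xi$. The rows of $M$ are indexed by the tall and square children, its columns by the wide and square children, and
$$M_{\rho\rho}=-2-\kappa(W_\rho),\qquad M_{\rho\rho'}=\varepsilon c(\rho-\rho')\quad(\rho\ne\rho').\tag{7}$$
This *reduced matrix* has the shape of $W$. In this situation, $W$ is regular exactly when $M$ is, and they have the same $\kappa$ if square.

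For $X,Y\subseteq\mathbb Z_b$, write $\Phi_{X,Y}=[c(\rho-\rho')]_{\rho\in X,\rho'\in Y}$.

**Lemma 1.** *There are distinct integers $c(1),\dots,c(b-1)$ with the following properties.*

*(a) Set $c(0)=c(j)$ for any $j\ne0$. If $X\cup Y\neq\emptyset$ and $\big||X|-|Y|\big|\le1$, then $\Phi_{X,Y}$ is regular, unless it has exactly two entries and their indices are $0$ and $j$.*

*(b) For distinct $\rho_0,\rho_1$ and nonempty $Q\subseteq\mathbb Z_b\setminus\{\rho_0,\rho_1\}$,*
$$\sum_{\rho\in Q}\big(c(\rho_1-\rho)-c(\rho_0-\rho)\big)\big(c(\rho-\rho_0)-c(\rho_1-\rho_0)\big)\ne0.$$

The proof is in Appendix I. We fix such a $c$.

**Lemma 2.** *Let $M$ have rows $X\cup Q$ and columns $Y\cup Q$, where $Q$ is disjoint from $X\cup Y$. Let $M_{\rho\rho}=-2-\kappa_\rho$ with $\kappa_\rho\in I$ for $\rho\in Q$. Let all other entries be $\varepsilon c(\rho-\rho')$, with $c(0)$ as in Lemma 1(a). Suppose that $\Phi_{X,Y}$ is regular, or that $X=Y=\emptyset$ and $|Q|\ge3$.*

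*Then $M$ is regular for all sufficiently small $\varepsilon>0$, uniformly in the $\kappa_\rho$. If $M$ is square, then also $\kappa(M)\in[-3/4,1/10]$.*

The proof is in Appendix II. Note that $[-3/4,1/10]$ lies in the interior of $I$.

### C. Excitation Condition

A section is *small* if $2\le\min(n_1,n_2)<2b$, and *large* if $\min(n_1,n_2)\ge2b$. Every child of a large section is small or large. The *height* $L$ is $1$ for a small section, and one more than the greatest height of a child for a large section.

**Proposition 1.** *There is an integer table $g$ with the following property. For every sufficiently small $\varepsilon>0$, there is $K$ such that, for all sufficiently small $\delta>0$, every small section is regular, has $\kappa\in I$ if square, and satisfies*
$$\|S\xi\|+|\gamma|\le K\big(\|\eta\|+\|\ell(\xi,\gamma)\|\big)$$
*whenever (4) holds with $e=0$.*

The proof is in Appendix III. It is essential that $K$ does not depend on $\delta$. We fix this $g$.

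**Proposition 2.** *There are rational $\varepsilon,\delta>0$ and constants $K,\Lambda\ge1$ such that every small or large section is regular and has $\kappa\in I$ if square. Moreover, every solution of (4) satisfies*
$$\|S\xi\|+|\gamma|\le KE,\qquad\|\xi\|\le\Lambda^LE,\qquad E:=\|\eta\|+\|\ell(\xi,\gamma)\|+\Lambda^L\|e\|.\tag{8}$$

*Proof.* Fix a rational $\varepsilon$ small enough for Lemma 2 and Proposition 1. By compactness, there is $K_*$ such that all matrices of Lemma 2 satisfy
$$\|s\|+|\gamma|\le K_*\big(\|Ms-\gamma\mathbf 1\|+\|\ell(s,\gamma)\|\big).$$
Fix $K\ge2K_*+1$ for which Proposition 1 holds. Below, $O(\cdot)$ hides constants depending only on $b,c,g,\varepsilon,K$. We choose a small rational $\delta$ and then a large $\Lambda$, both independent of the section.

Once $\delta$ is fixed, there are finitely many small sections, all regular. Proposition 1 and linearity give (8) for them if $\Lambda$ is large.

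Let $W$ be large, and assume the statement for its children. Put
$$R=\|S\xi\|+|\gamma|+\|\eta\|,\qquad\bar e=\Lambda^{L-1}\|e\|,$$
and let $E_\rho$ be the quantity $E$ for the child equation (5). The boundary data of a child are $O(R)$. By (6) and the induction hypothesis, $\|\pi_\rho\|=O(\max_{\rho'}E_{\rho'})$. Hence
$$\max_\rho E_\rho\le O\big(\delta\max_\rho E_\rho+R\big)+\bar e.$$
For small $\delta$, it follows that
$$E_\rho=O(R+\bar e),\qquad\|\pi_\rho\|=O(R+\bar e).\tag{9}$$

A tall child has no boundary data, so (8) gives $s_\rho,\gamma_\rho=O(\delta R+\bar e)$. For a square child, subtract the solution of $W_\rho\xi'=\gamma'\mathbf 1$ with $\mathbf 1^\top\xi'=s_\rho$. The difference has zero boundary data, so $\gamma_\rho-\kappa(W_\rho)s_\rho=O(\delta R+\bar e)$.

Let $s$ collect the sums of the square and wide children, and define $M$ by (7). Then
$$Ms-\gamma\mathbf 1=(\eta_\rho)+O(\delta R+\bar e),\qquad\ell(s,\gamma)=\ell(\xi,\gamma)+O(\delta R+\bar e).\tag{10}$$
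Lemma 2 applies with $X,Y,Q$ the sets of tall, wide, and square children. Indeed, $X\cap Y=\emptyset$, so either $\Phi_{X,Y}$ is regular by Lemma 1(a), or $|Q|=b$. Thus
$$\|S\xi\|+|\gamma|\le K_*\big(\|\eta\|+\|\ell(\xi,\gamma)\|\big)+O(\delta R+\bar e).$$
For small $\delta$, the term $O(\delta R)$ is at most $R/2$. Therefore, for large $\Lambda$,
$$\|S\xi\|+|\gamma|\le(2K_*+1)\big(\|\eta\|+\|\ell(\xi,\gamma)\|\big)+O(\bar e)\le KE.$$
By (9), we also have
$$\|\xi\|\le\Lambda^{L-1}\max_\rho E_\rho=\Lambda^{L-1}O(E)\le\Lambda^LE.$$
This proves (8). Taking $E=0$ shows that $W$ is regular.

Finally, if $W$ is square, take $\eta=e=0$ and $\mathbf 1^\top\xi=1$. Then $R\le K$, and (10) gives $\kappa(W)=\kappa(M)+O(\delta)\in I$. ∎

*Proof of Theorem 1.* By (2), the Hankel matrix in the theorem is $W+\mathbf 1\mathbf 1^\top$, where $W$ is the section with $t_0=mk+1$ and $n_1=n_2=mq\ge2$.

If $(W+\mathbf 1\mathbf 1^\top)\xi=e$, then (4) holds with $\gamma=-\mathbf 1^\top\xi$ and $\eta=0$. Subtract the solution of $W\xi'=\gamma'\mathbf 1$ with the same sum and apply (8). This gives
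$$(1+\kappa(W))\,|\mathbf 1^\top\xi|\le K\Lambda^L\|e\|.$$
Since $1+\kappa(W)\ge1/5$, another use of (8) yields $\|\xi\|\le(5K+1)\Lambda^{2L}\|e\|$.

The height satisfies $L\le\lceil\log_b(mq)\rceil$, so this bound is polynomial in $q$. Passing to the Euclidean norm costs a factor of at most $\sqrt{mq}$. Multiplying the rational table (3) by a common denominator completes the proof. ∎

**Corollary 1.** *Fix a reference sequence $r$. For the watermark of Theorem 1, $r+\varphi w$ is perfectly exciting for all but countably many $\varphi$. If the table is instead drawn once from a density on $\mathbb R^{b^2-b}$, then $r+w$ is perfectly exciting almost surely.*

*Proof.* Each determinant in Definition 1 is a polynomial in $\varphi$. Its leading coefficient is the corresponding determinant for $w$, which is nonzero. Consequently, the determinant for $r+w$ is also a nonzero polynomial in the table. There are countably many determinants. ∎

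## IV. Attack Detection and Identification with Partially Attack-Free Data

### A. Attack Identification Condition

Let $z$ act on signals as the forward shift. Call sensor $i$ *consistent* if there are a monic polynomial $D$ of degree $q-1$ and a polynomial row vector $J$ of degree at most $q-2$ such that
$$D(z)y_i(k)=J(z)u(k)\qquad\text{for all }k\in[0,N-q].\tag{11}$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $v=r+\varphi w$ is perfectly exciting, and that*
$$\tau\ge(m+1)(q+n+n_c)-1.$$
*Then every sensor that is never attacked is consistent. Every sensor with $a_i(k)\ne0$ for some $k\in[q-1,N-1]$ is inconsistent.*

*Proof.* Let $G_i(z)=C_i(zI_n-A)^{-1}B$. For an unattacked sensor, take $D=z^{q-1-n}\det(zI_n-A)$ and $J=DG_i$.

Conversely, suppose (11) holds. We adapt the usual argument for the fundamental lemma [3]. On $\mathcal K_0$, the closed loop is a linear time-invariant system of order $\bar n=n+n_c$ with input $v$. Let $\chi$ be its characteristic polynomial and $F$ its transfer matrix from $v$ to $u$. Since $F(\infty)=I_m$, the rational matrix $F$ is invertible.

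Apply $\chi(z)$ to (11). By the Cayley–Hamilton theorem, $\chi(DG_i-J)F$ is a polynomial row vector of degree at most $q+\bar n-1$, and it annihilates $v$ at
$$\tau-q-\bar n+1\ge m(q+\bar n)$$
consecutive times. Perfect excitation forces this vector to vanish, so $DG_i=J$.

The strictly proper part of $DG_i$ is $C_iD(A)(zI_n-A)^{-1}B$. Controllability therefore gives $C_iD(A)=0$. Hence $D(z)C_ix=J(z)u$ along every plant trajectory, and $D(z)a_i=0$ on $[0,N-q]$.

Write $D=z^jD_0$ with $D_0(0)\ne0$ and $j\le q-1$. On $[j,N-1]$, the signal $a_i$ obeys the recurrence $D_0$, which can be solved in both time directions. This interval contains at least $\tau-q+1\ge q$ consecutive zeros of $a_i$. Thus $a_i$ vanishes on $[j,N-1]$. ∎

In [1], every nonzero attack vector has the same support $\mathcal A^*$. In that model, if the attack is active at some $k\ge q-1$, the inconsistent sensors are exactly those in $\mathcal A^*$.

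### B. Attack Identification Algorithm

Equation (11) is linear in the coefficients of $D$ and $J$. The algorithm tests its solvability for each sensor, returns the inconsistent sensors, and raises an alarm if there are any. Gaussian elimination takes $O(pNm^2q^2)$ arithmetic operations in total, whereas [1, Algorithm 2] examines all $2^p$ sensor subsets.

**Remark 1.** Assumption 2 is narrower than the input assumption of [1], and some restriction is necessary: an unrestricted nominal input could cancel a fixed watermark. Some exception for initial samples is also necessary. If $A$ is singular, an attack confined to those samples can be identical to a change of initial state.

## V. Conclusion

For every $m\ge2$, a fixed watermark with $O(m^2)$ integer levels has the rank property that [1] obtains from fresh Gaussian samples. It also has a conditioning bound that is uniform in time. For noise-free plants under linear time-invariant feedback, it supports attack identification without being kept secret.

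The proof does not give numerical values for the integer table or for $\mu_1,\mu_2$, and the integers may be large. It leaves open the least possible number of levels, and whether the smallest singular value can be bounded below independently of $q$.

## Appendix I. Proof of Lemma 1

The lemma asks that finitely many polynomials in $c(1),\dots,c(b-1)$ be nonzero at one integer point. It suffices to show that none vanishes identically.

(a) First regard $c(0)$ as an independent variable, and let $P$ be the determinant of the bordered matrix of $\Phi_{X,Y}$. With $\zeta$ a primitive $b$th root of unity, change variables by
$$c(\rho)=\sum_{l=0}^{b-1}\lambda_l\zeta^{l\rho}.$$
Each $\lambda_l$ multiplies a matrix of rank at most one, so $P$ has degree at most one in each $\lambda_l$. The border absorbs multiples of $\mathbf 1\mathbf 1^\top$, so $P$ does not involve $\lambda_0$. It is homogeneous of degree $d=\max(|X|,|Y|)-1$.

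By the Cauchy–Binet formula, the coefficient of $\lambda_1\cdots\lambda_d$ is a nonzero multiple of the product of two Vandermonde determinants. Their nodes are $\zeta^\rho$ for $\rho\in X$ and $\zeta^{-\rho'}$ for $\rho'\in Y$. Thus $P\ne0$.

If $P$ vanishes identically when $c(0)=c(j)$, it is divisible by
$$c(0)-c(j)=\sum_{l=1}^{b-1}(1-\zeta^{lj})\lambda_l.$$
As $b$ is prime, this form involves all of $\lambda_1,\dots,\lambda_{b-1}$. The quotient is therefore constant, and $d=1$.

For a $2\times2$ matrix,
$$\pm P=c(\rho_0-\rho_0')+c(\rho_1-\rho_1')-c(\rho_0-\rho_1')-c(\rho_1-\rho_0').$$
No positive term cancels a negative one. To involve only two variables, we would need $\rho_0-\rho_1=\rho_0'-\rho_1'=\rho_1-\rho_0$, which is impossible for odd $b$. Hence $\Phi_{X,Y}$ has two entries, with indices $0$ and $j$.

(b) In the expansion, the positive monomials have index sums $\rho_1-\rho_0$ or $\rho_1-\rho$, both nonzero. They cannot cancel the monomials $-c(\rho_0-\rho)c(\rho-\rho_0)$, whose index sum is zero. ∎

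## Appendix II. Proof of Lemma 2

If $X=Y=\emptyset$, then at $\varepsilon=0$ the matrix is diagonal and regular, with
$$\kappa(M)=-\Big(\sum_{\rho\in Q}\frac1{2+\kappa_\rho}\Big)^{-1}\in[-11/15,\,0].$$
Continuity and compactness give the claim.

Otherwise, substitute $s_Q=\varepsilon s_Q'$ and $\gamma=\varepsilon\gamma'$ in $Ms=\gamma\mathbf 1$, and divide by $\varepsilon$. As $\varepsilon\to0$, the equations tend uniformly to
$$\Phi_{X,Y}s_Y=\gamma'\mathbf 1,\qquad\Phi_{Q,Y}s_Y-\operatorname{diag}(2+\kappa_\rho)s_Q'=\gamma'\mathbf 1,\tag{12}$$
and $\mathbf 1^\top s$ tends to $\mathbf 1^\top s_Y$. Together with the boundary data $\ell(s_Y,\gamma')$, this is a nonsingular block triangular system. So $M$ is regular for small $\varepsilon>0$, and $\kappa(M)=O(\varepsilon)$ if $M$ is square. ∎

## Appendix III. Proof of Proposition 1

As functions of the table, there are finitely many small sections. It suffices to treat one of them for *generic* $g$, meaning outside the zero set of a nonzero polynomial. We first classify the children and then examine three cases.

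Two positions differ by at most $(m+1)(2b-1)<b^2$. Hence distinct positions are incongruent modulo $b^2$, and at most one is divisible by $b^2$. If there is one, write it as $b^\nu t_*$ with $b\nmid t_*$, put $j=t_*\bmod b$, and call the entries at that position *deep*.

Set $\delta=0$. Each child has at most two rows and two columns. Its positions lie among $t,t+1,t+m,t+m+1$ for some $t$, and these are distinct modulo $b$ because $m\ge2$ and $b>m+1$. A nondeep entry of a child, at position $t'$, equals $\varepsilon c(t')$. A deep entry equals $\varepsilon c(j)$ for odd $\nu$ and $-2-\varepsilon c(j)$ for even $\nu$. For small $\varepsilon$, we obtain the following classification.

- A $1\times1$ child with a deep entry and even $\nu$ is called *weak*. It contributes $M_{\rho\rho}=\varepsilon c(j)$ to (7).
- Every other square child is regular with $\kappa=O(\varepsilon)$. If all its entries are of order $\varepsilon$, this follows from Lemma 1(a). Otherwise it is $2\times2$ with one entry near $-2$. Its bordered determinant is then near $\pm2$ and its determinant is $O(\varepsilon)$.
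- A nonsquare child is regular unless it has two equal entries, in which case it is called *defective*. This requires odd $\nu$, one deep entry, and one entry at a position congruent to $j$. Thus $j\equiv\pm1$ if the child is tall, and $j\equiv\pm m$ if it is wide. The two kinds cannot occur together.

When no child is defective, let $X$ index the tall and weak children, $Y$ the wide and weak children, and $Q$ the other square children.

### Case 1: No defective child, and $\Phi_{X,Y}$ is regular or $X=Y=\emptyset$

If $X=Y=\emptyset$, then $|Q|\ge3$. Indeed, three consecutive rows occupy three classes, and a $2\times2$ section has at most one position divisible by $b$, so it cannot have two square children.

Lemma 2 therefore applies. At $\delta=0$, the section is regular, with $\kappa$ in the interior of $I$ if it is square. The proposition follows by continuity in $\delta$.

### Case 2: No defective child, $X\cup Y\ne\emptyset$, and $\Phi_{X,Y}$ is not regular

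By Lemma 1(a), after transposing if necessary, $X=\{\rho_0,\rho_1\}$, $Y=\{\rho_0\}$, and $j=\rho_1-\rho_0$. The section is tall and has at least three rows, so $Q\ne\emptyset$.

Scale as in Appendix II. Then replace row $\rho_1$ by its difference with row $\rho_0$, divided once more by $\varepsilon$. The limiting equations are
$$\gamma'=c(j)s_{\rho_0},\qquad 2s_\rho'=\big(c(\rho-\rho_0)-c(j)\big)s_{\rho_0}\quad(\rho\in Q),$$
$$\sum_{\rho\in Q}\big(c(\rho_1-\rho)-c(\rho_0-\rho)\big)s_\rho'=0.$$
By Lemma 1(b), they have only the zero solution. The section is therefore regular at $\delta=0$ for small $\varepsilon>0$, and continuity again applies.

### Case 3: There are $h\ge1$ defective children

After transposing if necessary, they are tall. Then $n_1>b$ and $n_2\ge b$, so every class has a row and a column. The two rows of a defective class are $\alpha$ and $\alpha+\Delta$, where $\Delta=b$, or $\Delta=mb$ if we transposed.

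For $\delta>0$, replace the second row of $W$ in each defective class by the difference of the two rows divided by $\delta$. These $h$ new rows form a matrix $\Gamma$ that depends only on $g$. Since $\eta$ is constant on classes and $e=0$, their equations are $\Gamma\xi=0$. We show that this modified system, with its boundary data, is nonsingular at $\delta=0$.

*Step 1: The matrix $\Gamma$.* Its entries have the form $\psi(\alpha+\beta)$. Outside the row's own class,
$$\psi(t)=g(t+\Delta)-g(t).$$
These forms in $g$ are linearly independent, since distinct positions are incongruent modulo $b^2$. The one entry in the row's own class has the same position for all defective children, and its value is a difference of two values of $g$. As $g$ varies, $\psi$ therefore ranges over a subspace of codimension at most one.

Let $\mathcal N$ be a fixed $h$-dimensional space of vectors $\xi$. If $h=1$, assume that its generator either vanishes on the defective class or is nonzero on every class. We claim that $\Gamma$ is injective on $\mathcal N$ for generic $g$.

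For $h\ge2$, let $P(\psi)$ be the determinant of $\Gamma$ on a basis of $\mathcal N$, with the values $\psi(t)$ treated as independent variables. It suffices to show that $P$ is nonzero and has no linear factor. Substitute $\psi(t)=\sum_{l=1}^h\lambda_lz_l^t$. Then $P$ becomes $\lambda_1\cdots\lambda_h$ times two determinants. Each evaluates $h$ independent polynomials at $z_1,\dots,z_h$, so both are nonzero for generic points. Any given nonzero linear form in $\psi$ becomes, for generic points, a form involving every $\lambda_l$. Such a form cannot divide $\lambda_1\cdots\lambda_h$.

For $h=1$, the first alternative follows from the independence of the forms $\psi(t)$. Under the second, the other classes contribute values of $g$ from all $b-1$ nonzero residues modulo $b$. The two values from the row's own class cannot cancel all of them. This proves the claim.

*Step 2: The remaining rows.* Set $\delta=0$. With their second rows removed, the defective children are $1\times1$. All children are now regular and equal to $\varepsilon$ times a fixed matrix. Let $X,Y,Q$ index the tall, wide, and square ones. Then
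$$|Y|-|X|=n_2-n_1+h.$$

By (5), $\xi_\rho=0$ for $\rho\in X$. For $\rho\in Q$, we have $\xi_\rho=s_\rho\xi_\rho^\circ$, where $\xi_\rho^\circ$ has sum one and does not depend on $\varepsilon$. These classes give the same equations as in (7).

For $\rho\in Y$, write $\xi_\rho=s_\rho\xi_\rho^\circ+\theta_\rho\upsilon_\rho$, with $\xi_\rho^\circ=(1,0)^\top$ and $\upsilon_\rho=(-1,1)^\top$. Equation (5) becomes
$$-2s_\rho-\varepsilon d_\rho\theta_\rho+O(\varepsilon)\|s\|=\gamma,\tag{13}$$
where $d_\rho\ne0$ is a difference of two values of $c$. We extend $\xi_\rho^\circ$ and $\upsilon_\rho$ by zero to the other classes.

Suppose first that $X=\emptyset$ and $W$ is not wide. At $\varepsilon=0$, the equations give $s_\rho=-\gamma/2$ for all $\rho$. Thus
$$\xi=-\frac\gamma2\sum_\rho\xi_\rho^\circ+\sum_{\rho\in Y}\theta_\rho\upsilon_\rho,\qquad\mathbf 1^\top\xi=-\frac{b\gamma}2.$$
If $W$ is tall, these vectors form an $h$-dimensional space $\mathcal N$. If $W$ is square, zero boundary data force $\gamma=0$, leaving the $h$-dimensional space $\mathcal N=\operatorname{span}\{\upsilon_\rho\}$. Step 1 applies in both cases, so $\Gamma\xi=0$ forces $(\xi,\gamma)=0$. The system is therefore nonsingular for small $\varepsilon$. In the square case, the solution with sum one has $\gamma\to-2/b$.

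Suppose instead that $X\ne\emptyset$ or $W$ is wide. Substitute $s_Q=\varepsilon s_Q'$, $\gamma=\varepsilon\gamma'$, and $\theta=\theta'/\varepsilon$. Divide the equations for $X\cup Q$ by $\varepsilon$, and multiply $\Gamma\xi=0$ by $\varepsilon$. The limiting system consists of (12) with $\kappa_\rho=0$ and
$$\theta_\rho'=-2s_\rho/d_\rho\quad(\rho\in Y),\qquad\Gamma\sum_{\rho\in Y}\theta_\rho'\upsilon_\rho=0.$$
Deleting $h$ columns of $\Phi_{X,Y}$ leaves a matrix of the shape of $W$ that is not $0\times0$. It is regular by Lemma 1(a), because $X\cap Y=\emptyset$. Hence the solutions of (12) with zero boundary data form an $h$-dimensional space, and each is determined by $s_Y$. They map injectively onto an $h$-dimensional subspace $\mathcal N$ of $\operatorname{span}\{\upsilon_\rho\}$. Step 1 shows that the limiting system is nonsingular. In the square case, the solution with sum one has $\gamma\to0$.

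*Step 3: Conclusion.* Fix a generic $g$ and a sufficiently small $\varepsilon$. The modified system is nonsingular at $\delta=0$, so its inverse stays bounded as $\delta\to0$. For $\delta>0$, it is equivalent to the original system. This gives regularity and the required bound. It also gives $\kappa\in I$, since $-2/b$ and $0$ are interior points of $I$.

If we transposed at the start, regularity and $\kappa$ are unaffected. The row operations then correspond to a change of variables $\xi=\xi'+\delta^{-1}\sum_\rho\theta_\rho\upsilon_\rho$ over the defective classes, with $\xi'$ vanishing on their second columns. The inverse is bounded in the variables $(\xi',\theta,\gamma)$, and $S\xi=S\xi'$. The required bound follows in this case too. ∎
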